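# Contextual Combinatorial Gaussian Process Bandits Without Lipschitz Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial semi-bandits with changing action sets, where the mean outcomes are drawn from a Gaussian process (GP). Existing guarantees require a $B$-Lipschitz reward and have order at least $B\sqrt{KT\gamma_{KT}}$, where $K$ is the super arm size and $\gamma_n$ the maximum information gain. For monotone rewards in $[0,1]$, we show that the Lipschitz assumption can be dropped whenever the kernel's Hilbert space contains a strictly positive function. For every such kernel of rank at least two and every $B\in[1,\infty]$, we determine the optimal Bayesian regret up to logarithmic factors. The rate does not depend on $K$, and for the RBF kernel it is $\min\{\sqrt{BT},T^{2/3}\}$. It is attained by subtracting one constant from all upper confidence bounds. Without the subtraction, the old rate is essentially tight: O'CLOK-UCB and Thompson sampling can have linear regret where $\tilde O(\sqrt T)$ is achievable. For Hölder kernels the positivity condition is also necessary. If it fails, polynomially large super arms force linear regret even when $B=1$.

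## 1 Introduction

In a combinatorial semi-bandit, an agent repeatedly picks a set of base arms, called a super arm, and sees a noisy outcome for each member. The value of the set is a known function of the mean outcomes (Chen et al., 2013). Nika et al. (2025) study the contextual version with changing action sets (C3-MAB) under a GP prior. For monotone $B$-Lipschitz rewards, their algorithm O'CLOK-UCB has regret

$$\tilde O\Big(B\sqrt{(\lambda^*(K)+\sigma^2)\,KT\gamma_{KT}}\Big),\tag{1}$$

where $\sigma^2$ is the noise variance and $\lambda^*(K)\le K$ is the largest eigenvalue of the covariance matrices of the selected super arms. They list Lipschitz continuity as a limitation. They also ask whether the dependence on $K$ is tight, and whether dependence among base arms can be exploited.

For bounded rewards these three issues are linked. Suppose the prior changes little when all mean outcomes are lowered together. Then lowering them by $w$ reduces the expected optimal reward by only $O(w)$, however steep the reward is and however many base arms it involves. The agent can therefore afford a safety margin $w$. By monotonicity, estimation errors below that margin cost nothing more.

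### 1.1 Our contributions

- **The optimal rate, kernel by kernel.** Theorem 1 gives upper and lower bounds that match up to logarithms. The rate is $\sqrt{BT\gamma_{\lceil T/B\rceil}}$ until $B$ reaches a critical value, and it stops growing beyond that value. The upper bound covers discontinuous rewards and any $K$, with one call per round to an approximation oracle. The lower bound uses three single arms per round.
- **Known algorithms miss this rate.** For every kernel, (1) is tight for O'CLOK-UCB up to $\lambda^*(K)$ and logarithms, as long as it is below $T$. The same lower bound holds for Bayes-UCB and Thompson sampling (Theorem 3).
- **The role of dependence.** One number $\kappa$ measures how hard it is to shift the prior. For a family of linear kernels we find the joint dependence of the regret on $\kappa$, $B$, $K$, $T$ and the dimension (Theorem 4). For Hölder kernels, finiteness of $\kappa$ decides whether the Lipschitz assumption can be dropped (Theorem 5).

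We assume that rewards have bounded range, which Nika et al. do not, and we bound the expected regret. Remark 1 discusses both points.

### 1.2 Related work

The closest results are (1) and the Bayesian bounds of the same order that Sandberg et al. (2025) prove for GP-UCB, GP-BayesUCB and GP Thompson sampling with additive rewards. Neither paper proves a lower bound. Takemura et al. (2021) obtain the optimal dependence on $K$ for linear payoffs. Iwazaki (2025) improves on the information gain bound for GP-UCB by using the shape of the sample path near its maximizer on a fixed domain.

For finitely many arms, Merlis and Mannor (2019, 2020) replace the Lipschitz constant by a weighted gradient norm and remove polynomial factors of $K$. Their frequentist upper and lower bounds are linear in that norm. Chen et al. (2016) and Hu and Ghuge (2026) allow discontinuous monotone functions of the *observed* outcomes of finitely many arms. We allow the expected reward itself to be discontinuous in the unknown means.

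Ma and Scarlett (2026) prove an $\Omega(\sqrt{T\gamma_T/\log T})$ lower bound for general kernels. It is frequentist, and the reward is the function value itself. Our lower bounds hold under the GP prior and can be polynomially larger.

Several of our tools are borrowed. Safety margins, and the exponent $2/3$, are familiar from posted pricing (Kleinberg and Leighton, 2003; Cohen et al., 2020). Atsidakou et al. (2023) use anti-concentration of the prior to sharpen Bayesian regret bounds. Counting wide confidence intervals follows Russo and Van Roy (2013) and Cai et al. (2021). Lemma 4 adapts the low-rank decomposition of Vakili et al. (2021). The quantity $\kappa^2$ is a classical capacity, used for Gaussian fields by Adler et al. (2014).

*Table 1: Comparison for rewards in $[0,1]$, $B\ge1$, and a fixed kernel and noise level. Logarithmic factors are omitted.*

| Work | Kernel | Type | Regret |
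|---|---|---|---|
| Nika et al. (2025) | any | upper bound | $B\sqrt{(1+\lambda^*(K))KT\gamma_{KT}}$ |
| Theorem 3 | any | lower bound for their algorithm | $\min\{T,\ B\sqrt{KT\gamma_{KT}}\}$ |
| Corollary 1 | RBF | optimal rate | $\min\{\sqrt{BT},\ T^{2/3}\}$ |
| Corollary 1 | Matérn | optimal rate | $\min\{B^{\frac{\nu}{2\nu+D}}T^{\frac{\nu+D}{2\nu+D}},\ T^{\frac{2\nu+D}{3\nu+D}}\}$ |

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the main bounds, and Section 5 presents three further constructions. All proofs are in Appendix A.

## 2 Problem formulation

We write $\Phi$ for the standard normal distribution function, $a_+=\max\{a,0\}$, and $\bar z$ for the average of the coordinates of a vector $z$.

### 2.1 Base arms, super arms and rewards

The context set $\mathcal X\subset\mathbb R^D$ is compact. Playing a base arm with context $x$ reveals $f(x)+\eta$, with fresh noise $\eta\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. These outcomes are the agent's only feedback.

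An *instance* specifies, for each round $t\le T$:

- at most $M$ base arms with contexts $x_{t,m}$, which need not be distinct;
- a nonempty family $\mathcal S_t$ of super arms, each with between $1$ and $K$ base arms;
- a known Borel reward function $u_{t,S}:\mathbb R^S\to\mathbb R$ for each $S\in\mathcal S_t$.

As in Nika et al., the instance is fixed independently of $f$ and of the agent's actions.

**Assumption 1** (Monotonicity). Each $u_{t,S}$ is nondecreasing in every coordinate.

**Assumption 2** (Bounded range). Each $u_{t,S}$ takes values in $[0,1]$.

An instance is *$B$-Lipschitz* if $|u_{t,S}(z)-u_{t,S}(z')|\le B\|z-z'\|_1$ always. The value $B=\infty$ imposes no condition.

We let the reward depend on $(t,S)$, as it does in the coverage example of Nika et al. Proposition 1 shows that our main lower bound also holds with a single reward function.

### 2.2 The oracle and the regret

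For a function $g$ on $\mathcal X$, write $u_{t,S}(g)=u_{t,S}((g(x_{t,m}))_{m\in S})$ and $\mathrm{opt}_t(g)=\max_{S\in\mathcal S_t}u_{t,S}(g)$. For $\alpha\in(0,1]$, an $\alpha$-approximation oracle takes the values of $g$ at the available contexts and returns $S$ with $u_{t,S}(g)\ge\alpha\,\mathrm{opt}_t(g)$. If the agent plays $S_1,\dots,S_T$, its regret is

$$R_\alpha(T)=\sum_{t=1}^T\big(\alpha\,\mathrm{opt}_t(f)-u_{t,S_t}(f)\big).$$

Expectations are over $f$, the noise and the agent's randomness. Our lower bounds concern $\alpha=1$. In them, "every policy" includes policies that know the whole instance in advance.

### 2.3 Example rewards

**Requirements on true quality.** A team earns $p_S\in[0,1]$ if its total skill reaches a threshold, so $u_{t,S}(z)=p_S\,\mathbb I(\sum_m z_m\ge\theta_{t,S})$. Only noisy measurements of skill are available. Here $B=\infty$, and (1) says nothing.

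**Requirements on observed outcomes.** If success means that the $K$ observed outcomes sum to at least $\theta$, then $u(z)=\Phi\big((\sum_m z_m-\theta)/(\sigma\sqrt K)\big)$ and $B=1/(\sigma\sqrt{2\pi K})$.

Any $[0,1]$-valued function of the observed outcomes has $B=O(1/\sigma)$. At a fixed noise level, large $B$ therefore corresponds to rewards of the first kind. Theorems 2 and 4 cover both kinds.

### 2.4 The GP prior and its capacity

We assume $f\sim\mathcal{GP}(0,k)$, with $k$ continuous and $0<k(x,x)\le1$. The *rank* of $k$ is the dimension of its reproducing kernel Hilbert space $\mathcal H$. Given the history before round $t$, $f(x)$ has law $\mathcal N(\mu_{t-1}(x),\sigma^2_{t-1}(x))$, with the usual GP posterior mean and variance.

**Definition 1.** Let $\kappa=\inf\{\|g\|_{\mathcal H}: g\in\mathcal H,\ g\ge1\text{ on }\mathcal X\}$, with $\inf\emptyset=\infty$.

Thus $\kappa<\infty$ exactly when $\mathcal H$ contains a strictly positive function. A standard duality, recalled in Appendix A.1, gives

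$$\kappa^{-2}=\min_\pi\iint k(x,x')\,d\pi(x)\,d\pi(x'),\tag{2}$$

where $\pi$ ranges over probability measures on $\mathcal X$. In words, $1/\kappa$ is the smallest standard deviation of an average of mean outcomes. So $\kappa$ is finite for all pointwise positive kernels, including RBF and Matérn. For the linear kernel, $1/\kappa$ is the distance from the origin to the convex hull of $\mathcal X$.

### 2.5 Information gain

Following Srinivas et al. (2012), let

$$\gamma_n=\max_{x_1,\dots,x_n\in\mathcal X}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{i,j}\big),\qquad \ell_n=\log(1+n/\sigma^2).$$

The sequence $\gamma_n$ is positive, nondecreasing and subadditive. Also $\gamma_n=o(n)$, by Lemma 4.

**Definition 2.** For $B\in[1,\infty]$, let $n_*$ be the least positive integer $n$ with $n\ge T/B$ and $n^3\ge T^2\gamma_n$. Put

$$\rho(T,B)=T\sqrt{\gamma_{n_*}/n_*}.$$

## 3 The learning algorithm

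The algorithm, Margin-UCB, lowers the index of O'CLOK-UCB by a constant. Its parameter $n$ bounds the number of rounds in which it plays a base arm whose confidence interval is wider than the margin.

> **Algorithm 1: Margin-UCB**
>
> **Input:** an integer $n>8\gamma_n$. Set $\beta=2\log(2MT^2)$ and $w=\sigma\sqrt{32\beta\gamma_n/n}$.
>
> For $t=1,\dots,T$:
> 1. For each available context $x$, compute $i_t(x)=\mu_{t-1}(x)+\sqrt\beta\,\sigma_{t-1}(x)-w$.
> 2. Play $S_t=\mathrm{Oracle}(i_t)$.
> 3. Update the posterior with the observed outcomes.

The index is optimistic about poorly known base arms and pessimistic about well known ones. For a plain sum over super arms of equal size, the subtraction would not change an exact oracle's choice. It matters for nonlinear rewards.

## 4 Regret bounds

Our main result identifies $\rho(T,B)$ as the optimal rate.

**Theorem 1.** *There are $c,C,T_0>0$, depending only on $(\mathcal X,k,\sigma)$, such that the following hold for all $T\ge T_0$ and $B\in[1,\infty]$.*

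*(a) If $\kappa<\infty$, then for every $K$ and every $B$-Lipschitz instance, Margin-UCB with $n=n_*$ satisfies*
$$\mathbb E R_\alpha(T)\le C\rho(T,B)\sqrt{\log(MT)}.$$

*(b) If $k$ has rank at least two, there is a $B$-Lipschitz instance with $K=1$ and $M=3$ on which every policy satisfies*
$$\mathbb E R_1(T)\ge c\,\rho(T,B)/\sqrt{\log T}.$$

In the upper bound, the next lemma takes the place of Lipschitz continuity. It does not depend on the number of arguments of $F$.

**Lemma 1.** *Let $F$ be a nondecreasing Borel function of finitely many values of $f$, with range in $[0,1]$. Then $\mathbb E[F(f)-F(f-w)]\le\kappa w$ for all $w>0$.*

It leads to an explicit bound, valid for all $B\in(0,\infty]$ and also when $\kappa=\infty$.

**Theorem 2.** *On every $B$-Lipschitz instance, Margin-UCB satisfies*
$$\mathbb E R_\alpha(T)\le1+\min\{\kappa,BK\}\,Tw+\min\Big\{n,\ 4\gamma_n+4B\sigma\sqrt{\beta n\gamma_n}\Big\}.$$

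**Remark 1.** Taking $n=KT$, when admissible, recovers (1) with an additive $\gamma_{KT}$ in place of $\lambda^*(K)$. The larger gains occur when $BK\gg\kappa$. This excludes plain averages, for which $BK=1$. Applying Markov's inequality to the first bracket in (3) below shows that Theorem 2 also holds with probability $1-\delta-1/T$, with $\kappa/\delta$ in place of $\kappa$. We do not claim a logarithmic dependence on $1/\delta$.

On $[0,1]^D$, $\gamma_n$ is polylogarithmic for the RBF kernel and is $\Theta(n^{D/(2\nu+D)})$ for the Matérn-$\nu$ kernel (see Table 1 of Ma and Scarlett, 2026, and the references there). Substituting gives the following rates.

**Corollary 1.** *Let $\mathcal X=[0,1]^D$, $K\ge1$, $M\ge3$ and $B\in[1,\infty]$. Up to factors polylogarithmic in $MT$, the optimal worst-case expected regret is:*

- *$\min\{\sqrt{BT},\ T^{2/3}\}$ for the RBF kernel;*
- *$\min\{B^{\nu/(2\nu+D)}T^{(\nu+D)/(2\nu+D)},\ T^{(2\nu+D)/(3\nu+D)}\}$ for the Matérn-$\nu$ kernel.*

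Nika et al. write the reward as one function of the form $u(z)=\mathbb E\,U(z+\eta)$ with $U\ge0$. The lower bound also holds in that form.

**Proposition 1.** *If $k$ has rank at least three, Theorem 1(b) holds with $K,M=O(\log T)$ and one function $u$ shared by all rounds and super arms. After adding a constant to $u$, one may also require $u(z)=\mathbb E\,U(z+\eta)$ for a bounded $U\ge0$.*

The added constant does not affect $R_1$. The range of $U$ may grow with $T$.

## 5 Three constructions

### 5.1 Construction I: The margin is needed

**Setup.** In each round, every super arm consists of $K$ base arms at the same context. Super arms are indexed by thresholds $\theta$ in a grid of $[-1,1]$, and

$$u_\theta(z)=\big[p(\theta)-BK(\theta-\bar z)_+\big]_+,\qquad p(\theta)=(3+\theta)/4.$$

A higher threshold pays slightly more, but missing it is costly.

Call a policy *unshifted* if it gives an exact oracle an index function $\iota_t$ such that $\mathbb P(\iota_t(x)\ge\mu_{t-1}(x)\mid\text{history})\ge1/2$ for each $x$. Examples are O'CLOK-UCB with any $\beta_t\ge0$, Bayes-UCB with quantiles at least $1/2$, and Thompson sampling.

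**Theorem 3.** *For every kernel, all $K,T\ge1$ and $1\le B<\infty$, there is a $B$-Lipschitz instance with $M=O(K^{3/2}\sqrt T)$ on which every unshifted policy has*
$$\mathbb E R_1(T)\ge10^{-3}\min\Big\{T,\ B\sigma\sqrt{KT\gamma_{KT}/(1+\ell_{KT})}\Big\}.$$

For the RBF kernel with $B=1$ and $K=T$, these policies have linear regret, while Margin-UCB has regret $\tilde O(\sqrt T)$.

### 5.2 Construction II: Varying the dependence between base arms

**Setup.** Let $\sigma=1$, $\kappa\ge2$ and $D\ge2$. Take the linear kernel on

$$\mathcal X=\{(v,1/\kappa):v\in\mathbb R^{D-1},\ \|v\|_2\le1/2\}.$$

All base arms share a common factor with standard deviation $1/\kappa$. By (2), this $\kappa$ agrees with Definition 1.

**Theorem 4.** *Let $T\ge D$ and $1/K\le B<\infty$, and put*
$$\Psi=\min\Big\{T,\ B\sqrt{KDT},\ \sqrt{\kappa BDT},\ (\kappa^2DT^2)^{1/3}\Big\}.$$
*With a suitable $n$, Margin-UCB has expected regret $\tilde O(\Psi+D)$ on every $B$-Lipschitz instance, where $\tilde O$ hides only logarithms of $K,M,T,\kappa$. On some $B$-Lipschitz instance with $M\le2K+1$, every policy has $\mathbb E R_1(T)\ge c\Psi$, for an absolute $c>0$. If $B\le K^{-1/2}$, the rewards of that instance are expectations of monotone $[0,1]$-valued functions of the observed outcomes.*

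So the factor $\sqrt K$ is necessary until $K$ reaches $\kappa/B$, and larger super arms cost nothing more. A strong common factor, which increases $\lambda^*(K)$ in (1), makes the problem easier. At $B=K^{-1/2}$, the scale of the second example in Section 2.3, we get $\Psi=\sqrt{DT}\min\{1,\sqrt\kappa\,K^{-1/4}\}$.

### 5.3 Construction III: Priors that cannot be shifted

**Setup.** If $\kappa=\infty$, then by (2) some average of the mean outcomes is almost deterministic. A large multiple of that average can make an oscillating reward monotone while barely changing its value.

**Theorem 5.** *Let $k$ be Hölder continuous. There are $c,C>0$ such that the following hold for all large $T$.*

*(a) If $\kappa<\infty$, Margin-UCB tuned for $B=\infty$ has $\mathbb E R_\alpha(T)\le CT^{1-c}\sqrt{\log(MT)}$ on every instance.*

*(b) If $\kappa=\infty$, there is a $1$-Lipschitz instance with two super arms and $M\le T^C$ on which every policy has $\mathbb E R_1(T)\ge cT$.*

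## 6 Conclusion

When the GP prior can be shifted, monotonicity and bounded range suffice for learning in the C3-MAB problem. The optimal regret then grows at most like $\sqrt B$, saturates for large $B$, and depends on the size of the actions only through a logarithm. A constant margin attains it, and the standard optimistic and sampling rules do not.

Two questions remain. The bounds of Theorem 1 differ by a factor $\sqrt{\log T\log(MT)}$. Also, the margin is tuned using $B$ and $T$, and we do not know the cost of having to choose it without them.

## Appendix A: Proofs

### A.1 The upper bound

**Proof of (2).** The functions $m_\pi=\int k(x,\cdot)\,d\pi(x)$ form a compact convex subset of $\mathcal H$, and $\|m_\pi\|^2$ is the double integral in (2). Let $m$ be the element of least norm. Any $g\ge1$ in $\mathcal H$ satisfies $1\le\langle g,m\rangle\le\|g\|\|m\|$. Conversely, minimality gives $m(x)=\langle m,k(x,\cdot)\rangle\ge\|m\|^2$ for all $x$. So if $m\ne0$, then $g=m/\|m\|^2$ is feasible and has norm $1/\|m\|$. ∎

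**Proof of Lemma 1.** Let $g\in\mathcal H$ satisfy $g\ge1$. By monotonicity, $F(f-w)\ge F(f-wg)$. By the Cameron–Martin formula, the laws of $f$ and $f-wg$ on any finite set have Kullback–Leibler divergence at most $w^2\|g\|^2/2$. Pinsker's inequality gives $\mathbb E[F(f)-F(f-wg)]\le w\|g\|/2$. Take the infimum over $g$. ∎

Call a played base arm $m\in S_t$ *wide* if $2\sqrt\beta\,\sigma_{t-1}(x_{t,m})>w$. Put

$$a_{t,m}=\min\{1,\ \sigma^2_{t-1}(x_{t,m})/\sigma^2\}.$$

By the choice of $w$ and because $n>8\gamma_n$, every wide arm has $a_{t,m}>8\gamma_n/n$. Call round $t$ *heavy* if the $a_{t,m}$ of its wide arms sum to at least $1$, and *light* otherwise.

**Lemma 2.** *On every trajectory, fewer than $n$ rounds contain a wide arm, at most $4\gamma_n$ rounds are heavy, and*
$$\sum_{t\text{ light}}\ \sum_{m\in S_t\text{ wide}}\sigma_{t-1}(x_{t,m})\le2\sigma\sqrt{n\gamma_n}.$$

*Proof.* In a light round, let $V_t$ be the set of wide arms. In a heavy round, let $V_t$ be an inclusion-minimal set of wide arms whose $a_{t,m}$ sum to at least $1$. Then $v_t:=\sum_{m\in V_t}a_{t,m}\le2$. Let $N=\sum_t|V_t|$. We may assume $N\ge1$.

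Let $\Sigma_t$ be the posterior covariance matrix on $V_t$ computed from the observations in $V_1,\dots,V_{t-1}$ only. Discarding observations increases posterior variances, so $\sigma^{-2}\operatorname{tr}\Sigma_t\ge v_t$. Factoring the determinant by Schur complements gives

$$2\gamma_N\ge\sum_t\log\det(I+\sigma^{-2}\Sigma_t)\ge\sum_t\log(1+v_t)\ge\frac12\sum_tv_t.$$

If $N\ge n$, subadditivity would give $\sum_tv_t\le4\lceil N/n\rceil\gamma_n\le8N\gamma_n/n$. This contradicts $a_{t,m}>8\gamma_n/n$. Hence $N<n$ and $\sum_tv_t\le4\gamma_n$, which proves the first two claims.

In a light round, each wide arm has $\sigma_{t-1}(x_{t,m})=\sigma\sqrt{a_{t,m}}$. Cauchy–Schwarz gives the third claim. ∎

**Lemma 3.** *With probability at least $1-1/T$, for every $t\le T$ and every available context $x$,*
$$f(x)-w\le i_t(x)\le f(x)+2\sqrt\beta\,\sigma_{t-1}(x)-w.$$

*Proof.* Given the history, $|f(x)-\mu_{t-1}(x)|>\sqrt\beta\,\sigma_{t-1}(x)$ has probability at most $2e^{-\beta/2}=1/(MT^2)$. Take a union bound over the at most $MT$ pairs $(t,x)$. ∎

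**Proof of Theorem 2.** The complement of the event in Lemma 3 contributes at most $1$ to the expected regret. On that event, the oracle guarantee and monotonicity give

$$u_{t,S_t}(i_t)\ge\alpha\,\mathrm{opt}_t(i_t)\ge\alpha\,\mathrm{opt}_t(f-w).$$

Therefore

$$\alpha\,\mathrm{opt}_t(f)-u_{t,S_t}(f)\le\big[\mathrm{opt}_t(f)-\mathrm{opt}_t(f-w)\big]+\big[u_{t,S_t}(\max\{i_t,f\})-u_{t,S_t}(f)\big].\tag{3}$$

The first bracket always lies in $[0,BKw]$. Its expectation is at most $\kappa w$ by Lemma 1, because the function $\mathrm{opt}_t$ is fixed in advance.

On arms that are not wide, $i_t\le f$. So the second bracket vanishes in rounds with no wide arm. In any other round it is at most

$$\min\Big\{1,\ 2B\sqrt\beta\sum_{m\in S_t\text{ wide}}\sigma_{t-1}(x_{t,m})\Big\}.$$

By Lemma 2, the second brackets sum to at most $n$. Treating heavy and light rounds separately, they also sum to at most $4\gamma_n+4B\sigma\sqrt{\beta n\gamma_n}$. ∎

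### A.2 Auxiliary lemmas for the lower bounds

Call a sequence of contexts *$\epsilon$-separated* if each $f(x_i)$ has conditional variance at least $\epsilon^2$ given the values of $f$ at the earlier contexts. Then $\operatorname{Var}(f(x_i)-f(x_j))\ge\epsilon^2$ for $i\ne j$. By compactness, every such sequence extends to a finite *maximal* one, to which no context can be appended. Put $\epsilon_n^2=\sigma^2\gamma_n/n$.

**Lemma 4.** *If a maximal $\epsilon$-separated sequence has length $d$, then $2\gamma_n\le d\ell_n+n\epsilon^2/\sigma^2$. In particular, $\gamma_n=o(n)$, and every maximal $\epsilon_n$-separated sequence has length at least $\gamma_n/\ell_n$.*

*Proof.* Split $f$ into its conditional mean given the $d$ values and an independent residual. By maximality, the residual has variance below $\epsilon^2$ everywhere. So any $n\times n$ Gram matrix is a sum $A+A'$ of positive semidefinite matrices with $\operatorname{rank}A\le d$, $\operatorname{tr}A\le n$ and $\operatorname{tr}A'\le n\epsilon^2$. By concavity of $\log\det$,

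$$\log\det(I+\sigma^{-2}(A+A'))\le\log\det(I+\sigma^{-2}A)+\sigma^{-2}\operatorname{tr}A'\le d\ell_n+n\epsilon^2/\sigma^2.\qquad∎$$

The instance is chosen before $f$, so it cannot place the steep part of a reward at the true outcome. Instead, it moves the steep part across the range of the prior, and makes sampling expensive until it arrives.

A *$(Q,W)$-sweep* consists of $Q$ consecutive levels of $W$ rounds each. It offers two risky super arms $S^+,S^-$ and a safe one $S^0$, all with fixed contexts. At level $q\in\{1,\dots,Q\}$, their rewards are

$$\Phi\big(y(f)+\Delta(f)+q-Q/2\big),\qquad\Phi\big(y(f)-\Delta(f)+q-Q/2\big),\qquad\Phi(-1),$$

for given functionals $y$ and $\Delta$. When $Q=1$, $S^0$ may be omitted.

Fix a policy and the history before the sweep. Let $\mathcal R(g)$ be the expected regret within the sweep when the outcome function is $g$.

**Lemma 5.** *Suppose that $g$ and $g'$ agree on the contexts of $S^0$ and satisfy:*

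- *$|y(g)|<Q/2$ and $|y(g)-y(g')|\le1/2$;*
- *$\Delta(g')=-\Delta(g)$ and $|\Delta(g)|\le1/2$;*
- *$\sum_{m\in S}(g(x_m)-g'(x_m))^2\le\sigma^2/(4W)$ for $S=S^+$ and $S=S^-$.*

*Then $\mathcal R(g)+\mathcal R(g')\ge W|\Delta(g)|/40$.*

*Proof.* By symmetry, assume $\Delta:=\Delta(g)>0$. We may also assume $\mathcal R(g)\le W/40$, since otherwise there is nothing to prove. Let $q^*=\lceil Q/2-y(g)\rceil\in\{1,\dots,Q\}$, so that $y(g)+q^*-Q/2\in[0,1)$.

At level $q^*$, under either function, both risky arguments of $\Phi$ lie in $[-1,2]$. So the safe reward is at most the smaller risky reward, and the two risky rewards differ by at least $2\Delta\Phi'(2)\ge\Delta/10$. Let $A$ be the event that $S^+$ is played in at least half the rounds of this level. Then

$$\mathcal R(g)+\mathcal R(g')\ge\frac{W\Delta}{20}\big(\mathbb P_g(A^c)+\mathbb P_{g'}(A)\big).$$

At levels $q\le q^*-3$, a risky play under $g$ costs at least $\Phi(-1)-\Phi(-3/2)>1/11$. Hence, under $g$, the expected number of risky plays through level $q^*$ is at most $3W+11\mathcal R(g)\le4W$.

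Each risky play contributes at most $1/(8W)$ to the divergence between the laws of the observations under $g$ and $g'$. Safe plays contribute nothing. By the chain rule for divergence (as in Lattimore and Szepesvári, 2020, Lemma 15.1), the divergence through level $q^*$ is at most $1/2$. Pinsker's inequality gives $\mathbb P_g(A^c)+\mathbb P_{g'}(A)\ge1/2$. ∎

We next define an *oscillating sweep*. Fix a list of contexts, and let $\mathbf f$ be the vector of values of $f$ on it. Fix a probability vector $p$, a vector $p'$ with $0\le p'\le p$, and $b,h>0$. Each of $S^+$ and $S^-$ has its own base arms at the listed contexts, and its reward at level $q$ is

$$z\mapsto\Phi\big(b\,p\cdot z\pm bh\sin(p'\cdot z/h)+q-Q/2\big).$$

The $j$th partial derivative lies in $[0,2bp_j\Phi'(0)]\subset[0,bp_j]$. So these rewards are monotone and $(b\max_jp_j)$-Lipschitz. Writing $Y=p\cdot\mathbf f$ and $Z=p'\cdot\mathbf f$, we have $y=bY$ and $\Delta=bh\sin(Z/h)$.

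**Lemma 6.** *Let $\mathcal G$ be generated by some linear functionals of $f$, the noise before the sweep, and the policy's random seed. Suppose that:*

- *$\mathcal G$ determines the history before the sweep and the values of $f$ on $S^0$;*
- *$\mathbf f=\zeta+Z\xi$, where $\zeta$ is $\mathcal G$-measurable, $\xi$ is deterministic, and $|p\cdot\xi|\le1$;*
- *given $\mathcal G$, $Z$ is Gaussian with standard deviation $s$;*
- *$b\sqrt{\operatorname{Var}Y}\le Q/4$ and $10h\le\min\{1/b,\ s,\ \sigma/(\|\xi\|_2\sqrt W)\}$.*

*Then the expected regret in the oscillating sweep is at least $bhW/300$.*

*Proof.* Condition on $\mathcal G$ and compare $Z=z$ with $Z=z+\pi h$. This change flips the sign of $\Delta$, and $|\Delta|\le1/10$. It moves $y$ by at most $\pi bh<1/2$. It moves $\mathbf f$ by a vector of squared norm $\pi^2h^2\|\xi\|_2^2\le\sigma^2/(4W)$. Lemma 5 gives

$$\mathcal R(z)+\mathcal R(z+\pi h)\ge\frac{bhW}{40}\,|\sin(z/h)|\ \mathbb I(|y(z)|<Q/2).$$

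Let $\varphi$ be the conditional density of $Z$, and integrate this inequality against $\min\{\varphi(z),\varphi(z+\pi h)\}$. The left side is at most $2\mathbb E[\mathcal R\mid\mathcal G]$. For the right side, the minimum differs from $\varphi$ in $L^1$ by at most $\pi h/(s\sqrt{2\pi})\le0.13$. Moreover,

$$\mathbb E[|\sin(Z/h)|\mid\mathcal G]\ge\mathbb E[\sin^2(Z/h)\mid\mathcal G]\ge\tfrac12\big(1-e^{-2s^2/h^2}\big)\ge0.49.$$

Therefore

$$\mathbb E[\mathcal R\mid\mathcal G]\ge\frac{bhW}{80}\Big(0.36-\mathbb P(|y|\ge Q/2\mid\mathcal G)\Big).\tag{4}$$

Finally, $y$ is a centred Gaussian with standard deviation at most $Q/4$, so $\mathbb P(|y|\ge Q/2)\le0.05$. Taking expectations in (4) completes the proof. ∎

In the constructions below, any unused rounds come last and offer a single arm.

### A.3 Proofs of Theorem 1, Corollary 1 and Proposition 1

Write $n=n_*$ and $\rho=\rho(T,B)$. We have $n\ge(T^2\gamma_1)^{1/3}$, so $n\to\infty$ uniformly in $B$. For large $T$, the integer $T$ meets both conditions of Definition 2, because $\gamma_T=o(T)$. So we may assume

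$$2\le n\le T,\qquad n>8\gamma_n,\qquad\ell_n\ge1,\qquad\rho\ge1.$$

We also have $\gamma_n\le\rho\le n$. The first inequality follows from $\gamma_n\le n\le T$, and the second from $n^3\ge T^2\gamma_n$.

**Proof of Theorem 1(a).** In Theorem 2, $Tw=\sigma\sqrt{32\beta}\,\rho$. By minimality of $n$, one of two cases holds.

- If $n-1<T/B$, then $Bn\le2T$, and so $B\sqrt{n\gamma_n}\le2\rho$.
- If $(n-1)^3<T^2\gamma_{n-1}$, then $n^3\le8T^2\gamma_n$, and so $n\le3\rho$.

In both cases the last term of Theorem 2 is at most $(4+8\sigma\sqrt\beta)\rho$. ∎

**Proof of Theorem 1(b).** Choose two contexts with a nonsingular covariance matrix. Since $\epsilon_n\to0$, they are $\epsilon_n$-separated for large $T$. Extend them to a maximal sequence $x_0,x_1,\dots,x_{d'}$. By Lemma 4, $2d'\ge d'+1\ge\gamma_n/\ell_n$. Set

$$d=\Big\lceil\frac{\gamma_n}{2\ell_n}\Big\rceil,\quad Q=\Big\lfloor\frac Tn\Big\rfloor,\quad W=\Big\lfloor\frac nd\Big\rfloor,\quad b=\frac Q4,\quad h=\frac1{10}\min\Big\{\frac1b,\ \epsilon_n,\ \frac\sigma{\sqrt W}\Big\}.$$

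Then $d\le\min\{d',n\}$, $dQW\le T$, $dW\ge n/2$ and $T/(8n)\le b\le B$.

Run $d$ oscillating sweeps. In sweep $i$, each risky super arm is one base arm at $x_i$, with $p=p'=1$. The safe super arm is one base arm at $x_0$. This instance is $B$-Lipschitz, with $K=1$ and $M=3$.

Apply Lemma 6 to sweep $i$, with the functionals $f(x_0),\dots,f(x_{i-1})$, $\zeta=0$, $\xi=1$ and $s\ge\epsilon_n$. Summing over the sweeps gives

$$\mathbb E R_1(T)\ge\frac1{3000}\min\Big\{dW,\ b\epsilon_ndW,\ b\sigma d\sqrt W\Big\}\ge\frac1{3000}\min\Big\{\frac\rho2,\ \frac{\sigma\rho}{16},\ \frac{\sigma\rho}{16\sqrt{\ell_n}}\Big\}.$$

Here we used $T\epsilon_n=\sigma\rho$ and $d\sqrt W\ge\sqrt{dn/2}\ge\frac12\sqrt{n\gamma_n/\ell_n}$. Since $\ell_n\le\ell_T$, the claim follows. ∎

**Proof of Corollary 1.** Suppose $\gamma_n=\tilde\Theta(n^a)$ with $0\le a<1$. Then $n_*=\tilde\Theta(\max\{T/B,\ T^{2/(3-a)}\})$, and so

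$$\rho=\tilde\Theta\big(\min\{B^{(1-a)/2}T^{(1+a)/2},\ T^{2/(3-a)}\}\big).$$

Take $a=0$ for RBF and $a=D/(2\nu+D)$ for Matérn. Both kernels have infinite rank and finite $\kappa$. ∎

**Proof of Proposition 1.** Start the separated sequence with three fixed contexts $x_{-1},x_0,x_1$ whose covariance matrix is nonsingular. The event $E=\{f(x_{-1})\ge1,\ f(x_0)\le0\}$ has a fixed positive probability. Repeat the construction of Theorem 1(b) with $d=\lceil\gamma_n/(3\ell_n)\rceil$ and $b=c_1Q$, where $4c_1^2=0.05\,\mathbb P(E)$.

The construction uses $L=2Q+1$ scalar reward functions $u_1,\dots,u_L$. Let $m=\lceil\log_2L\rceil$, and choose distinct $m$-element sets $P_1,\dots,P_L\subset\{1,\dots,2m\}$. To each super arm with reward $u_j$, append $2m$ base arms. Those in positions $P_j$ have context $x_{-1}$, and the others have context $x_0$. Define

$$u(z,v)=\max_{j\le L}\ \min\Big\{u_j(z),\ \min_{i\in P_j}(v_i)_+\Big\}.$$

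This function is monotone, takes values in $[0,1]$, and has Lipschitz constant at most $\max\{b,1\}\le B$. No $P_j$ contains another, so on $E$ it reproduces the original rewards.

Include $f(x_{-1})$ in $\mathcal G$. Then $E$ and the means of the appended arms are $\mathcal G$-measurable, so (4) holds on $E$. Off $E$, the regret is nonnegative. By Chebyshev's inequality, $\mathbb P(|y|\ge Q/2)\le4c_1^2=0.05\,\mathbb P(E)$. Each sweep therefore costs at least $\mathbb P(E)\,bhW/300$, and the final calculation changes only by constants.

For the second claim, take a Schwartz probability density $\chi$ whose Fourier transform has compact support. Rescale it so that $\|u*\chi-u\|_\infty\le1/T$. The function $u*\chi$ is still monotone, $[0,1]$-valued and $B$-Lipschitz, and using it changes $R_1(T)$ by at most $2$.

Dividing Fourier transforms shows that $\chi$ is the convolution of a real Schwartz function $\chi'$ with the noise density. Put $U=u*\chi'+\|\chi'\|_1$. Then $U$ is bounded and nonnegative, and $\mathbb E\,U(z+\eta)=(u*\chi)(z)+\|\chi'\|_1$. ∎

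### A.4 Proof of Theorem 3

Let $n=KT$, and take a maximal $\epsilon_n$-separated sequence $x_1,\dots,x_d$, so that $d\ge\gamma_n/\ell_n$. Use context $x_1$ for $\lceil T/d\rceil$ rounds, then $x_2$, and so on until round $T$. Put

$$\tau=\frac{\epsilon_n}{2\sqrt{1+\ell_n}}.$$

Use the rewards of Section 5.1 on a grid that contains $\pm1$ and has spacing at most $\tau/4$. Since $\gamma_n\ge\frac12\log(1+nk(x,x)/\sigma^2)$ for any $x$, we have $1/\tau=O(\sqrt n)$. So $M=O(K^{3/2}\sqrt T)$ base arms suffice.

Fix a round with context $x_i$. Write $z=f(x_i)$, and let $\mu$, $s^2$ and $\iota$ be its posterior mean, posterior variance and index. The contexts observed do not depend on the agent's choices. Hence $s$ is deterministic, and $\mu$ is a centred Gaussian with variance at most $1$.

At most $n/d$ observations have been made at $x_i$. Even if $f(x_1),\dots,f(x_{i-1})$ were revealed, the posterior precision of $z$ would be at most

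$$\epsilon_n^{-2}+\frac n{d\sigma^2}\le\frac{1+\ell_n}{\epsilon_n^2}.$$

So $2\tau\le s\le1$.

Consider the event that $|\mu|\le1/4$, $\ z-\mu\in[-3s/4,-s/2]$ and $\iota\ge\mu$. Given the history, $z-\mu\sim\mathcal N(0,s^2)$ is independent of $\iota$. The event therefore has probability at least

$$\big(2\Phi(1/4)-1\big)\big(\Phi(3/4)-\Phi(1/2)\big)/2>0.008.$$

On this event, $z\in[-1,1/4]$ and $\min\{\iota,1\}\ge z+\tau$.

Evaluated at the index, the reward equals $p(\theta)$ for $\theta\le\iota$, which is strictly increasing in $\theta$. So the oracle picks a threshold $\hat\theta\ge\min\{\iota,1\}-\tau/4\ge z+3\tau/4$. With $b=BK\ge1$, the true reward of that choice is

$$\big[p(z)-(b-\tfrac14)(\hat\theta-z)\big]_+\le\big[p(z)-\tfrac9{16}b\tau\big]_+.$$

The largest grid point not exceeding $z$ earns at least $p(z)-\tau/16$. Since $p(z)\ge1/2$ and $\tau\le1/2$, the regret of the round is at least

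$$\min\{\tfrac12,\ \tfrac9{16}b\tau\}-\tfrac\tau{16}\ge\tfrac14\min\{1,b\tau\}.$$

Thus $\mathbb E R_1(T)\ge0.002\,T\min\{1,BK\tau\}$. Substituting $\tau$ proves the theorem. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Here $\gamma_n\le\frac D2\log(1+n)$. So $n>8\gamma_n$ for all $n\ge n_0$, for some $n_0=O(D\log D)$. Given $m>0$, apply Theorem 2 with $n=\max\{n_0,\lceil m\rceil\}$, and bound its last term by $n_0$ when $m\le n_0$. The expected regret is

$$\tilde O\Big(D+\min\{\kappa,BK\}\,T\sqrt{D/m}+\min\{m,\ B\sqrt{Dm}\}\Big).$$

The choices $m=KT$, $m=\kappa T/B$ and $m=(\kappa^2DT^2)^{1/3}$ give the last three terms of $\Psi$. The bound $T$ is trivial.

**Lower bound.** Let $d=D-1$. Write $f(v,1/\kappa)=Z_0/\kappa+\sum_{i=1}^dZ_iv_i$, with independent standard normal $Z_i$. Set

$$L=\lfloor T/d\rfloor,\qquad\Lambda=\min\{L,\ B\sqrt{KL},\ \sqrt{\kappa BL},\ (\kappa L)^{2/3}\},\qquad b=\min\Big\{BK,\ \frac{\kappa L}{\max\{\Lambda,1\}}\Big\},$$

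$$J=\lceil b/B\rceil\le K,\qquad Q=\lceil b/\kappa\rceil\le L,\qquad W=\lfloor L/Q\rfloor,\qquad h=\tfrac14\min\{1/b,\ 1/\sqrt{JW}\}.$$

Run $d$ sweeps. In sweep $i$, $S^\pm$ consists of $J$ base arms at $(\pm he_i,1/\kappa)$ and has reward $\Phi(b\bar z+q-Q/2)$. This is $B$-Lipschitz because $b/J\le B$. The safe arm is at $(0,1/\kappa)$. Thus $y=bZ_0/\kappa$ and $\Delta=bhZ_i$.

Condition on $Z_0,\dots,Z_{i-1}$, $|Z_i|$ and the earlier history. The sign of $Z_i$ is still uniform. When $|Z_0|<1/2$ and $1/2\le|Z_i|\le1$, the two signs satisfy the hypotheses of Lemma 5. Indeed, $|y|<Q/2$, $|\Delta|\le1/4$ and $4Jh^2Z_i^2\le1/(4W)$. So each sweep costs at least an absolute constant times

$$4bhW=\min\{W,\ b\sqrt{W/J}\}.$$

We show that both terms are at least $\Lambda/4$. First, $Q\le2\max\{1,b/\kappa\}$ gives $W\ge\frac L4\min\{1,\kappa/b\}\ge\Lambda/4$. Second, $J\le2\max\{1,b/B\}$ gives

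$$8b^2W/J\ge L\min\{b,\kappa\}\min\{b,B\}.$$

If $b=BK$, the right side is $LB\min\{BK,\kappa\}\ge\Lambda^2$. Otherwise $b\ge\kappa$, and the right side is $\min\{\kappa BL,\ \kappa^2L^2/\max\{\Lambda,1\}\}\ge\Lambda^2$.

Since $d\ge D/2$ and $dL\ge T/2$, we have $d\Lambda\ge\Psi/2$. This proves the lower bound.

Finally, if $B\le K^{-1/2}$, then $b\le BJ\le\sqrt J$. In that case $\Phi(b\bar z+a)=\mathbb E\,U(z+\eta)$ for

$$U(r)=\Phi\Big(\frac{b\bar r+a}{\sqrt{1-b^2/J}}\Big),$$

which is read as $\mathbb I(b\bar r+a\ge0)$ when $b^2=J$. ∎

### A.6 Proof of Theorem 5

By Hölder continuity, $\|k(x,\cdot)-k(x',\cdot)\|_{\mathcal H}^2\le C_1\|x-x'\|^\omega$ for some $C_1,\omega>0$.

**(a)** A packing argument shows that $\epsilon$-separated sequences have length $O(\epsilon^{-2D/\omega})$. Lemma 4, with $\epsilon$ a small negative power of $n$, gives $\gamma_n=O(n^{1-c'})$ for some $c'>0$. Since $n_*\ge(T^2\gamma_1)^{1/3}$, we get $\rho(T,\infty)=O(T^{1-c'/3})$. Now apply Theorem 1(a).

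**(b)** By (2), there is a probability measure $\pi_0$ with $\int k(x,\cdot)\,d\pi_0(x)=0$. Since $k$ is continuous and positive on the diagonal, there are a Borel set $G$ and a constant $c_0>0$ with $\pi_0(G)>0$ and $k\ge c_0$ on $G\times G$. Put $s_0=\sqrt{c_0}\,\pi_0(G)\le1$.

Divide a cube containing $\mathcal X$ into $N$ equal subcubes, where $N$ is a $D$th power. Split each subcube along $G$, to obtain at most $2N$ cells. From each cell $A$ with $\pi_0(A)>0$, draw $n_A=\lceil N\pi_0(A)\rceil$ independent points from $\pi_0(\cdot\mid A)$, and give each the weight $\pi_0(A)/n_A$. This produces $K\le3N$ points $x_j$, with weights $p_j\le1/N$ that sum to $1$.

The random element $\sum_jp_jk(x_j,\cdot)$ of $\mathcal H$ has mean zero. By independence and the Hölder bound within each cell, its expected squared norm is at most

$$C_2N^{-\omega/D}\sum_jp_j^2\le C_2N^{-1-\omega/D}.$$

Fix points that achieve this bound. Then $Y=p\cdot\mathbf f$ has $\operatorname{Var}Y\le C_2N^{-1-\omega/D}$.

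Let $p'_j=p_j\,\mathbb I(x_j\in G)$ and $Z=p'\cdot\mathbf f$, so that $s^2:=\operatorname{Var}Z\ge s_0^2$. Put $\xi_j=\operatorname{Cov}(f(x_j),Z)/s^2$ and $\zeta=\mathbf f-Z\xi$. Then $\zeta$ is independent of $Z$. Cauchy–Schwarz gives

$$\|\xi\|_2\le\sqrt{3N}/s_0,\qquad|p\cdot\xi|\le\sqrt{\operatorname{Var}Y}/s_0.$$

Run one oscillating sweep without a safe arm, with

$$Q=1,\qquad W=T,\qquad b=\sqrt{NT},\qquad h=\frac{s_0\min\{1,\sigma/\sqrt3\}}{10\sqrt{NT}}.$$

Choose $N$, polynomial in $T$, large enough that $N\ge T$, $\ C_2TN^{-\omega/D}\le1/16$ and $C_2N^{-1-\omega/D}\le s_0^2$. The rewards then have Lipschitz constant at most $b/N\le1$, and $M\le6N$.

All hypotheses of Lemma 6 hold with $\mathcal G$ generated by $\zeta$ and the policy's seed. Hence

$$\mathbb E R_1(T)\ge\frac{bhT}{300}=\frac{s_0\min\{1,\sigma/\sqrt3\}}{3000}\,T.\qquad∎$$
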